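# OPTIMAL LEVERAGE CLASSIFIER: COLLAPSE AND RECOVERY BY REFLECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The optimal leverage classifier trains a linear support vector machine (SVM) on a weighted subsample of margin violators. We ask what it converges to. With the exact A- or L-optimal probabilities, it is inconsistent. For positive class densities, its limit is either the population SVM or a constant classifier, and it is constant with probability greater than one half. The two-step version, with pilot size $m$, subsample size $n$ and the recommended threshold, is consistent if and only if $m\gg n^{2/3}$. It never has the normal limit that its probabilities were designed to optimize. We recover that limit from the same subsample by reflecting the hinge loss about the pilot estimate. For densities of Hölder smoothness $s$, a pilot of size $m\gg n^{1/\max(1+s,3/2)}$ suffices. No estimator can weaken this condition, even if it observes every violator of the pilot margin in the full sample.

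*Keywords and phrases:* Classification; Inconsistency; Minimax lower bound; Optimal subsampling; Support vector machine.

## 1. Introduction

Let $\mathcal D_N$ consist of $N$ independent copies of $(X,Y)$, with covariates $X\in\mathbb R^p$ and label $Y\in\{1,-1\}$. When $N$ is large, a classifier can be trained cheaply on $n\ll N$ observations that are drawn with unequal probabilities $\pi_j$ and weighted by $1/\pi_j$. Optimal subsampling chooses these probabilities to minimize the asymptotic variance. See Wang et al. (2018) for logistic regression and Wang and Ma (2021) for quantile regression.

Han et al. (2025) developed this approach for the linear SVM of Cortes and Vapnik (1995), building on the Bahadur representation of Koo et al. (2008). Their optimal probabilities have an unusual feature: they vanish at every observation whose margin exceeds one. Their two-step algorithm replaces the zeros by a threshold $\delta\propto N^{-1}$, and the normal limit is asserted to hold for it. However, their limit theorems assume that $N^{-3}\sum_j\mathbb E\pi_j^{-2}$ is bounded, and this quantity is at least of order $\delta^{-2}$. Those theorems therefore do not cover the optimal classifier. Neither does the later theory of stratified subsampling (Wang et al., 2026), kernel methods (Vayness and Sangnier, 2026) or pilot pooling (Wang and Xi, 2026). It requires a smooth loss and probabilities bounded below by a multiple of the uniform ones.

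In this paper, we determine the limit of the optimal leverage classifier and show that the asserted normal limit is false. We then determine exactly when the margin violators contain enough information to achieve it. There are three contributions.

(1) We derive the limit distributions of the oracle and two-step classifiers. The latter is consistent if and only if $m^{3/2}/n+n\delta\to\infty$, where $m$ is the pilot size. For $m=o(n)$ and $\delta\to0$, it has the optimal normal limit if and only if $\delta\sqrt m\to\infty$.

(2) We propose a reflected leverage classifier that attains this limit without changing the sampling probabilities, even when $\delta=0$.

(3) We prove that its requirement on the pilot size is the weakest possible at every level of smoothness.

Several earlier ideas enter the analysis. Rifkin et al. (1999) characterized the finite datasets on which the SVM has zero slope, and Burges and Crisp (1999) studied nonunique solutions. Identity (2.2) below is a population form of this degeneracy. Gaussian perturbations of a flat population objective are familiar in stochastic programming (Shapiro, 1991). Our correction adapts the reflection used to extend smooth functions (Hestenes, 1941) and to estimate densities near a boundary (Schuster, 1985). The lower bound uses Le Cam's two-point method (Tsybakov, 2009).

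Section 2 describes the classifier and the source of the difficulty. Section 3 presents the results, Section 4 works out an example, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Support vector machine and optimal leverage classifier

### 2.1 Support vector machine

Write $Z=Y(1,X^\top)^\top$ and $\beta=(\beta_0,\beta_1^\top)^\top$, so that $Z^\top\beta$ is the margin. Let $e_0,\dots,e_p$ be the coordinate vectors. The parameters $\pm e_0$ give the two constant classifiers. The population hinge loss and its subgradient are
$$L(\beta)=\mathbb E(1-Z^\top\beta)_+,\qquad S(\beta)=-\mathbb E\{Z\,\mathbb I(Z^\top\beta\le1)\}.$$
Let $\beta^\dagger$ minimize $L$, and put $\xi=\mathbb I(Z^\top\beta^\dagger\le1)$.

We write the joint density of $(X,Y)$ as $g(z)$, where $z=y(1,x^\top)^\top$. The set $\{z^\top\beta^\dagger=1\}$ consists of one hyperplane of covariates for each label. Let $\mu$ be the measure on this set with density $g/\|\beta_1^\dagger\|$ with respect to surface measure (counting measure if $p=1$). The Hessian of $L$ at $\beta^\dagger$ is $H=\int zz^\top d\mu$.

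### 2.2 Optimal leverage classifier

Let $A=H^{-1}$ for A-optimality and $A=I_{p+1}$ for L-optimality. The optimal probabilities of Han et al. (2025) are $\pi_j\propto\xi_j\|AZ_j\|$. When $n/N\to0$, substituting them into the usual sandwich formula gives
$$V=H^{-1}\Sigma_AH^{-1},\qquad \Sigma_A=a\,\mathbb E\frac{\xi ZZ^\top}{\|AZ\|},\qquad a=\mathbb E\,\xi\|AZ\|. \tag{2.1}$$
We call $\mathcal N(0,V)$ the *optimal normal limit*.

For draws $Z_1^*,\dots,Z_n^*$ with probabilities $\pi_i^*$, put $\mathbb P_1\varphi=n^{-1}\sum_i\varphi(Z_i^*)/(N\pi_i^*)$. Let $\mathbb P_0$ denote the average over a pilot sample. Replacing $\mathbb E$ by $\mathbb P_k$ in $L$ and $S$ defines $L_k$ and $S_k$. The *oracle classifier* $\widetilde\beta^{\rm or}$ draws with replacement from the exact optimal probabilities and minimizes $L_1(\beta)+\lambda\|\beta_1\|^2/2$.

Algorithm 1 is the two-step version, as given in the arXiv text of Han et al. (2025), with a uniform pilot. Each observation is weighted by its inverse probability in the step that selected it.

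**Algorithm 1** Optimal leverage classifier.

- **Step 1** Draw $m$ observations uniformly with replacement. Compute a minimizer $b$ of $L_0(\beta)+\lambda_0\|\beta_1\|^2/2$, an estimate $\widetilde H$ of $H$, and the corresponding $\widetilde A$.
- **Step 2** Draw $n$ observations with replacement, using $\pi_j\propto\max\{\mathbb I(Z_j^\top b\le1)\|\widetilde AZ_j\|,\delta\}$.
- **Step 3** Return a minimizer $\widetilde\beta$ of $\{mL_0(\beta)+nL_1(\beta)\}/(m+n)+\lambda\|\beta_1\|^2/2$.

Any consistent pilot estimate $\widetilde H$ may be used. For definiteness, we take its $j$th column to be $m^{1/4}\{S_0(b+m^{-1/4}e_j)-S_0(b)\}$, and use the identity if the result is singular. We call $z$ *inner* if $z^\top b\le1$ and *outer* otherwise.

The difficulty is already visible in the population. Since $\mathbb E\xi Z=-S(\beta^\dagger)=0$, the oracle subsample estimates the loss
$$\mathbb E\,\xi(1-Z^\top\beta)_+=\mathbb E\xi+\Phi(\beta),\qquad \Phi(\beta)=\mathbb E\,\xi(Z^\top\beta-1)_+. \tag{2.2}$$
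This loss is minimized on the whole convex set $K=\{\beta:\Phi(\beta)=0\}$, which contains $\beta^\dagger$, $e_0$ and $-e_0$. The discarded observations contribute nothing to the gradient at $\beta^\dagger$, but they are needed to identify $\beta^\dagger$.

## 3. Theoretical properties and reflected leverage classifier

### 3.1 Asymptotic distributions

**Assumption 1.** The density $g$ is continuous, and $\|z\|^qg(z)$ is bounded for some $q>p+2$.

**Assumption 2.** The minimizer $\beta^\dagger$ is unique, $\beta_1^\dagger\ne0$, and $H$ is positive definite.

**Assumption 3.** As $N\to\infty$ with $p$ fixed, $m\to\infty$, $m=O(n)$ and $n=o(N)$. The nonnegative tuning parameters satisfy $\delta\to0$, $\lambda_0=o(m^{-1/2})$ and $\lambda=o(n^{-1/2})$.

Assumption 1 allows normal mixtures and multivariate $t_3$ distributions, and Assumption 2 is standard (Koo et al., 2008). Together they imply that $0<\mathbb E\xi<1$, and that $\Sigma_A$ and $\Sigma=\mathbb E\xi ZZ^\top$ are positive definite. Throughout, $G\sim\mathcal N(0,\Sigma)$ and $W\sim\mathcal N(0,\Sigma_A)$ are independent. They represent the noise in the pilot and in the second step. The symbol $\Rightarrow$ denotes convergence in distribution.

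**Theorem 1** (Collapse of the oracle classifier). *Under Assumptions 1–3, the set $K$ is compact and*
$$\widetilde\beta^{\rm or}\Rightarrow\arg\max_{\beta\in K}W^\top\beta .$$
*The maximizer is almost surely unique. It equals $\beta^\dagger$ with probability at most*
$$\frac14+\frac{\arcsin\varrho}{2\pi}<\frac12,\qquad \varrho={\rm corr}\{W^\top(\beta^\dagger-e_0),\,W^\top(\beta^\dagger+e_0)\}. \tag{3.1}$$
*If $g>0$ everywhere, then $K$ is the triangle with vertices $\beta^\dagger,e_0,-e_0$, the limit is supported on these vertices, and (3.1) is the exact probability of $\beta^\dagger$.*

For positive densities, the oracle classifier thus ignores the covariates more than half of the time. Tuning $\lambda$ cannot restore consistency, because a penalized slope is never longer than an unpenalized one.

Algorithm 1 has two protections against collapse: it reuses the pilot, and it has a threshold. Their strengths are measured by $\kappa_N=m^{3/2}/n$ and $n\delta$. For $0\le\nu<\infty$, let $\zeta_1,\dots,\zeta_J$ be independent draws from the law of $Z$ given $\xi=0$, where $J$ is Poisson with mean $\nu\,{\rm P}(\xi=0)/a$. Take all of these independent of $G$, and define
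$$K_\nu=\{\beta\in K:\zeta_k^\top\beta\ge1,\ k=1,\dots,J\}.$$

**Theorem 2** (Consistency threshold). *Under Assumptions 1–3, $\widetilde\beta\to\beta^\dagger$ in probability if and only if $\kappa_N+n\delta\to\infty$. If $\kappa_N\to\kappa<\infty$ and $n\delta\to\nu<\infty$, then*
$$\widetilde\beta\Rightarrow\arg\min_{\beta\in K_\nu}\{\kappa L(\beta)-G^\top\beta\}.$$
*The minimizer is almost surely unique. The probability that it equals $\beta^\dagger$ is less than $1/2$ and does not depend on $\kappa$ or $\nu$.*

The recommended threshold $\delta\propto N^{-1}$ gives $\nu=0$, so consistency is then equivalent to $m\gg n^{2/3}$. To describe the error in that range, define the one-sided quadratic $Q(t)=\frac12\int(z^\top t)_+^2d\mu$, and let
$$t_\gamma=\arg\min_t\left\{\tfrac12t^\top Ht+\gamma^{-1}Q(t)-(G+\sqrt\gamma\,W)^\top t\right\},\qquad\gamma>0,$$
$$t_0=\arg\min_{t:\,Q(t)=0}\left\{\tfrac12t^\top Ht-G^\top t\right\}.$$

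**Theorem 3** (Rate and bias). *Suppose Assumptions 1–3 hold, $\kappa_N\to\infty$, $n\delta=O(1)$ and $m/n\to\gamma\in[0,\infty)$. If $\gamma=0$, suppose also that $g>0$ everywhere. Then*
$$\frac{m^{3/2}}n(\widetilde\beta-\beta^\dagger)\Rightarrow\Theta=t_\gamma-\gamma H^{-1}G,\qquad \mathbb E(\beta^{\dagger\top}H\Theta)<0 .$$

The error has order $(n/m)\,m^{-1/2}$. When $m=o(n)$, the final estimate is therefore worse than its own pilot, and enlarging $n$ does harm. When $m$ and $n$ are comparable, the rate is $n^{-1/2}$ but the limit is biased. The simulations of Han et al. (2025) use comparable sizes, such as $m=500$ and $n=1000$, where $\kappa_N\approx11$. Their favorable results are compatible with our theorems.

A larger threshold acts like a defensive mixture (Hesterberg, 1995). The next result says how large it must be.

**Theorem 4** (Threshold for normality). *Suppose Assumptions 1–3 hold and $m=o(n)$. Then $\sqrt n(\widetilde\beta-\beta^\dagger)\Rightarrow\mathcal N(0,V)$ if and only if $\delta\sqrt m\to\infty$.*

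Algorithm 1 thus needs far more than $n/\sqrt m$ outer draws. We show next that a different fit needs none.

### 3.2 Reflected leverage classifier

Define the wedge $D(\alpha,\beta)=\{z:z^\top\alpha\le1<z^\top\beta\}$ and its moment $\phi(\alpha,\beta)=\mathbb E[Z\,\mathbb I\{Z\in D(\alpha,\beta)\}]$. Let $\phi_0$ and $\phi_1$ be the versions computed with $\mathbb P_0$ and $\mathbb P_1$. Then
$$S(\beta)=S(b)+\phi(b,\beta)-\phi(\beta,b). \tag{3.2}$$
The first two terms involve only inner points. The last involves only outer points, and it is the term that the subsample misses. Reflecting $\beta$ about $b$ turns the missing wedge into a similar wedge of inner points. Accordingly, set
$$\widehat S_r(\beta)=S_1(b)+\phi_1(b,\beta)-\sum_{k=1}^r(-1)^{k+1}\binom{r+1}{k+1}\phi_1\{b,\,b-k(\beta-b)\},\qquad r\ge1,$$
$$\widehat S_0(\beta)=S_1(b)+\phi_1(b,\beta)-\phi_0(\beta,b).$$

The version $r=0$ takes the missing wedge from the pilot at full weight, in the spirit of pooling (Wang and Xi, 2026). The version $r=1$ is a subgradient of the convex loss
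$$\mathbb P_1\Big[\mathbb I(Z^\top b\le1)\big\{(1-Z^\top\beta)_++(Z^\top(2b-\beta)-1)_+\big\}\Big],$$
which gives each selected point a second, mirrored hinge.

**Algorithm 2** Reflected leverage classifier.

- **Step 1** Run Steps 1 and 2 of Algorithm 1, with $\delta=0$ allowed.
- **Step 2** Starting from $\beta^{(0)}=b$, iterate $\beta^{(k+1)}=\beta^{(k)}-\widetilde H^{-1}\widehat S_r(\beta^{(k)})$.
- **Step 3** Return the iterate $\check\beta$ reached after $\lceil\log_2n\rceil$ steps.

For fixed $p$ and $r$, the iterations cost $O(n\log n)$.

To compare upper and lower bounds, we let the density vary with $N$. For $s>0$, the $C^s$ norm bounds all derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s+1-\lceil s\rceil$, of the highest ones. Fix $q>p+s+2$. A sequence of densities $g_N$ is *$s$-admissible* if $g_N\to g$ uniformly and $\|z\|^qg_N$ is bounded in $C^s(\mathbb R^p)$ for each label. Let $\beta_N^\dagger$ be the population SVM under $g_N$, and put $\bar s=\max(s,1/2)$.

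**Assumption 4.** The constant sequence $g_N=g$ is $s$-admissible.

**Theorem 5** (Bahadur representation). *Suppose Assumptions 1–4 hold. Take $r=0$ if $s\le1/2$, and any fixed integer $r\ge s$ otherwise. Along every $s$-admissible sequence,*
$$\check\beta-\beta_N^\dagger=n^{-1/2}H^{-1}W_N+o_P(n^{-1/2})+O_P(m^{-(1+\bar s)/2}),$$
*where $W_N=\sqrt n\{S(b)-S_1(b)\}\Rightarrow W$. For $r=0$ and a fixed density, this holds with $\bar s=1/2$ under Assumptions 1–3 alone.*

Call an estimator *inner* if it depends only on the pilot, the set $\{(j,Z_j):Z_j^\top b\le1\}$ of all inner observations in $\mathcal D_N$, and independent random numbers. Algorithm 2 is inner. When $n\delta\to0$, no outer point is drawn with probability tending to one. Every estimator computed from the two subsamples and their probabilities then agrees with an inner estimator with probability tending to one.

**Theorem 6** (Optimality of the pilot size). *Suppose Assumptions 1–4 hold. There are $c,C>0$ with the following property. For each $M\ge1$, there is an $s$-admissible sequence $g_N$ such that every inner estimator $\widehat\beta$ satisfies*
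$$\liminf_{N\to\infty}\Big\{{\rm P}_g(\|\widehat\beta-\beta^\dagger\|\ge d_N)+{\rm P}_{g_N}(\|\widehat\beta-\beta_N^\dagger\|\ge d_N)\Big\}\ge e^{-CM^2}, \tag{3.3}$$
*where $d_N=c(M/\sqrt m)^{1+\bar s}$. Consequently, an inner estimator with $\sqrt n(\widehat\beta-\beta_N^\dagger)\Rightarrow\mathcal N(0,V)$ along every $s$-admissible sequence exists if and only if*
$$m/n^{1/(1+\bar s)}\to\infty .$$

The obstruction is a layer of width $m^{-1/2}$ at the margin, which the pilot can place entirely on the outer side. Table 1 collects the rates.

**Table 1.** Comparison of estimators when $n\delta\to0$.

| Estimator | Order of error | Optimal normal limit |
|---|---|---|
| Algorithm 1, $g>0$ | $\min(1,\,nm^{-3/2})$ | never |
| Algorithm 2, $r=0$ | $n^{-1/2}+m^{-3/4}$ | if $m\gg n^{2/3}$ |
| Algorithm 2, $r=s=1$ | $n^{-1/2}+m^{-1}$ | if $m\gg n^{1/2}$ |
| Algorithm 2, $r\ge s>1/2$ | $n^{-1/2}+m^{-(1+s)/2}$ | if $m\gg n^{1/(1+s)}$ |

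## 4. A Gaussian example

Let the classes be equally likely, with $X\mid Y\sim\mathcal N(Y\theta,I_p)$ and $\theta\ne0$. By symmetry, $\beta^\dagger$ has zero intercept and slope proportional to $\theta$, so the population SVM is the Bayes rule. Run Algorithm 1 with $\delta\propto N^{-1}$ and $m=o(n^{2/3})$. By Theorem 2, its limit is the vertex of the triangle $K$ that maximizes $G^\top\beta$.

Symmetry makes $G^\top\beta^\dagger$ and $G^\top e_0$ independent. The limit is therefore the Bayes rule with probability
$${\rm P}(G^\top\beta^\dagger\ge|G^\top e_0|)=\frac{\arctan\tau}{\pi},\qquad \tau^2=\mathbb E\{(Z^\top\beta^\dagger)^2\mid\xi=1\}.$$
Given $\xi=1$, the variable $1-Z^\top\beta^\dagger$ is nonnegative, with mean one and variance $\tau^2$. Its density is log-concave, so its hazard rate is increasing and $\tau\le1$ (Barlow et al., 1963). The limit is thus constant with probability at least $3/4$. The expected misclassification rate tends to at least $3/8$, however well separated the classes are.

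For instance, $\|\theta\|=\sqrt{2/\pi}$ gives $\|\beta_1^\dagger\|=\sqrt{\pi/2}$ and $\tau^2=\pi/2-1$. The three vertices have probabilities $0.206$, $0.397$ and $0.397$. The limiting error rate is $0.44$, against a Bayes rate of $0.21$. In contrast, for $m\asymp n^c$ with any $0<c\le1$, Algorithm 2 has the optimal normal limit whenever $r\ge1$ and $c(1+r)>1$.

## 5. Conclusion

Minimizing the sandwich variance of a subsampled SVM removes the observations that identify its target. The intended limit can be restored by raising the threshold well above $m^{-1/2}$. It can also be restored by reflection, which keeps the original subsample and has the weakest possible requirement on the pilot.

Our results are asymptotic, and the finite-sample choice of $r$ remains to be studied, as does the case of growing $p$. We also do not claim that $V$ is the smallest variance available by any means. Stratification can reduce subsampling variance (Wang et al., 2026), and repeated passes over the data can reach full-sample accuracy (Wang et al., 2019). Theorem 6 continues to limit any such method once the outer observations have been discarded.

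# Supplementary Material

## Appendix A: Useful lemmas

We use two standard tools.

*Convexity* (Hjort and Pollard, 1993). Pointwise convergence in probability of finite convex functions is locally uniform. If convex functions equal $\frac12t^\top Ht-x_N^\top t+o_P(1)$ for each $t$, with $x_N=O_P(1)$, then their minimizers equal $H^{-1}x_N+o_P(1)$.

*Maximal inequality* (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For $k$ independent observations from any one law and a vector function $F$,
$$\mathbb E\sup_D\Big\|\frac1k\sum_{i=1}^k(F\mathbb I_D)(Z_i)-\mathbb E(F\mathbb I_D)\Big\|\le C_p\big(\mathbb E\|F\|^2/k\big)^{1/2}. \tag{S.1}$$
Here $D$ ranges over intersections of at most two open or closed half-spaces.

Let $B_\epsilon=\{z:|1-z^\top\beta^\dagger|\le\epsilon\|z\|\}$. If $\alpha$ and $\beta$ are within $\epsilon$ of $\beta^\dagger$, then $D(\alpha,\beta)\subset B_\epsilon$.

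Rotate the covariates so that $\beta_1^\dagger$ points along the first axis. Write $x=(u,v)$ with $v\in\mathbb R^{p-1}$, and put $\beta_u=e_1^\top\beta$ and $\langle v\rangle=(1+\|v\|^2)^{1/2}$. Fixing the label and $v$ determines a line of values of $z$. For $\alpha$ near $\beta^\dagger$, let $z_\alpha$ be the point of this line with $z_\alpha^\top\alpha=1$, and parametrize the line by $z_\alpha-\sigma e_1$. We have $\|z_\alpha\|\le C\langle v\rangle$, and $\|z\|\ge\langle v\rangle$ on the whole line. The sections of $D(\alpha,\beta)$ and $D(\beta,\alpha)$ are, respectively,
$$0\le\sigma<\frac{z_\alpha^\top(\beta-\alpha)}{\beta_u}\qquad\text{and}\qquad\frac{z_\alpha^\top(\beta-\alpha)}{\beta_u}\le\sigma<0. \tag{S.2}$$
Integrals over $v$ include a sum over the two labels.

**Lemma S.1.** *Let $\varphi$ be continuous with $|\varphi(z)|\le C\|z\|^2$.*

*(i) As $\alpha,\beta\to\beta^\dagger$,*
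$$\mathbb E(\varphi\,\mathbb I_{D(\alpha,\beta)})=\int\varphi(z)\{z^\top(\beta-\alpha)\}_+d\mu+o(\|\beta-\alpha\|).$$
*In particular, $S(\beta)-S(\alpha)=H(\beta-\alpha)+o(\|\beta-\alpha\|)$.*

*(ii) As $\epsilon\to0$, $\mathbb E(|\varphi|\mathbb I_{B_\epsilon})=O(\epsilon)$. This improves to $o(\epsilon)$ if $\varphi$ vanishes on the support of $\mu$.*

*Proof.* On each line, $|\varphi|g\le C\langle v\rangle^{2-q}$. The sections (S.2) have length at most $C\langle v\rangle\|\beta-\alpha\|$, and $\langle v\rangle^{3-q}$ is integrable. Divide by $\|\beta-\alpha\|$ and pass to a subsequence along which the direction of $\beta-\alpha$ converges. Continuity and dominated convergence give the first claim. The second follows from $S(\beta)-S(\alpha)=\phi(\alpha,\beta)-\phi(\beta,\alpha)$.

On the section of $B_\epsilon$, we have $\beta_u^\dagger|\sigma|\le\epsilon(\|z_{\beta^\dagger}\|+|\sigma|)$, so $|\sigma|\le C\epsilon\langle v\rangle$. The same domination proves (ii). ∎

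Put $T=-S_1(b)$, $G_N=\sqrt m\,S_0(\beta^\dagger)$, $U_N=\sqrt m(b-\beta^\dagger)$ and $W_N=\sqrt n\{T+S(b)\}$. Up to a term free of $\beta$,
$$L_1(\beta)=-T^\top\beta+\Phi_1(\beta)+\Psi_1(\beta), \tag{S.3}$$
where
$$\Phi_1(\beta)=\mathbb P_1\{\mathbb I(Z^\top b\le1)(Z^\top\beta-1)_+\},\qquad \Psi_1(\beta)=\mathbb P_1\{\mathbb I(Z^\top b>1)(1-Z^\top\beta)_+\}.$$
Both functions are convex, nonnegative and zero at $b$.

Let $\mathbb P_N$ be the full-sample average, and let $\mathbb E^*$ denote expectation given $\mathcal D_N$ and the pilot. For $\varphi\ge0$, we have $\mathbb E^*\mathbb P_1\varphi\le\mathbb P_N\varphi$. Equality holds, for $\varphi$ of any sign, if $\delta>0$ or $\varphi$ vanishes at outer points. The weight $1/(N\pi)$ of a point is $\omega(z)=\bar w/w(z)$, where
$$w(z)=\max\{\mathbb I(z^\top b\le1)\|\widetilde Az\|,\delta\},\qquad \bar w=\mathbb P_Nw.$$

**Lemma S.2.** *Let $\epsilon\to0$ be deterministic. The following hold, uniformly in $\alpha,\beta$ within $\epsilon$ of $\beta^\dagger$.*

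*(i) $\phi_0(\alpha,\beta)-\phi(\alpha,\beta)=O_P(\sqrt{\epsilon/m})$.*

*(ii) $U_N=-H^{-1}G_N+o_P(1)$ and $S_0(\beta)=H(\beta-b)+o_P(m^{-1/2}+\epsilon)$. Also, $\widetilde H\to H$ and $\bar w\to a$ in probability.*

*(iii) $\phi_1(b,\beta)-\phi(b,\beta)=o_P(n^{-1/2})$.*

*(iv) $(G_N,W_N)\Rightarrow(G,W)$ and $\sqrt m\,T=G_N+\sqrt{m/n}\,W_N+o_P(1)$.*

*(v) $L_0\to L$ and $\Phi_1\to\Phi$ in probability, uniformly on compact subsets of $\mathbb R^{p+1}$.*

*Proof.* Apply (S.1) with $F=z\mathbb I_{B_\epsilon}$, first to the full sample and then to the pilot given the full sample. With Lemma S.1(ii), this gives (i).

Since $\mathbb P_N\xi Z=O_P(N^{-1/2})$ and $Z$ has a moment of order greater than two, the conditional Lyapunov theorem gives $G_N\Rightarrow G$. By (i) and Lemma S.1(i),
$$S_0(\beta)=m^{-1/2}G_N+H(\beta-\beta^\dagger)+o_P(m^{-1/2}+\epsilon).$$
Integrating along segments of length $O(m^{-1/2})$ and using convexity gives the expansion of $U_N$, and hence that of $S_0$. Taking $\epsilon=2m^{-1/4}$ shows that $\widetilde H\to H$.

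Now enlarge $\epsilon$ so that $\epsilon\sqrt m\to\infty$. With probability tending to one, $|\mathbb I(Z^\top b\le1)-\xi|\le\mathbb I_{B_\epsilon}$. Thus $\bar w\to a$, which completes (ii). Moreover, $\omega(z)\|z\|\le C$ at all inner points with probability tending to one.

For (iii), apply (S.1) conditionally with $F=\omega(z)z\,\mathbb I(z^\top b\le1)\mathbb I_{B_\epsilon}$. Its conditional second moment is at most $C\mathbb P_N(\|Z\|\mathbb I_{B_\epsilon})=O_P(\epsilon)$. The full-sample error is $O_P(\sqrt{\epsilon/N})$, as in (i).

Conditionally, $T$ is an average of bounded independent vectors. Their mean is $-S(b)+O_P(N^{-1/2})$ by (S.1). Their second moment matrix is
$$\bar w\,\mathbb P_N\{\mathbb I(Z^\top b\le1)ZZ^\top/\|\widetilde AZ\|\}\to\Sigma_A.$$
The conditional central limit theorem gives the joint limit in (iv), because $G_N$ is fixed by the conditioning. The expansion of $T$ follows from $\sqrt m\,S(b)=HU_N+o_P(1)$. Finally, conditional Chebyshev inequalities give (v) pointwise, and convexity makes it locally uniform. ∎

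*Varying densities.* Both lemmas hold along admissible sequences, with $L,S,\phi,\xi,B_\epsilon$ and the center $\beta_N^\dagger$ computed under $g_N$, and with the limits $\mu,H,a,\Sigma,\Sigma_A$ computed under $g$. Indeed, the tail bound is uniform and $g_N\to g$ uniformly, so the dominated convergence arguments and moment bounds are unchanged. The population losses converge pointwise, so their minimizers tend to $\beta^\dagger$. Lemma S.1(i) makes these minimizers unique for large $N$.

**Lemma S.3.** *Let $F_N\to F$ and $R_N\to R$ pointwise, where all the functions are finite and convex and $R_N\ge0$. Let $c_N\to\infty$. Suppose $F$ has a unique minimizer $t^*$ on $\{R=0\}$, and $c_NR_N(t_N)\to0$ for some $t_N\to t^*$. Then $F_N+c_NR_N$ has minimizers for large $N$, and they all tend to $t^*$.*

*Proof.* Fix $\eta>0$. Suppose that, for infinitely many $N$, some point at distance at least $\eta$ from $t_N$ has objective value no greater than that of $t_N$. By convexity, there is such a point at distance exactly $\eta$. The convergence of $F_N$ and $R_N$ is locally uniform. A limit point $t\ne t^*$ of these points therefore satisfies $R(t)=0$ and $F(t)\le F(t^*)$, a contradiction. ∎

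We apply Lemma S.3 to random functions by passing to an almost surely convergent Skorokhod representation of the quantities involved.

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Since $\mathbb E\xi Z=0$ and $\Sigma$ is positive definite,
$$\mathbb E\xi(Z^\top\beta)_+=\tfrac12\mathbb E\xi|Z^\top\beta|\ge c\|\beta\|.$$
Hence $\Phi(\beta)\ge c\|\beta\|-1$, and $K$ is compact.

For a compact set $K'$ and a continuous function $f$, the map $x\mapsto\max_{\beta\in K'}\{x^\top\beta-f(\beta)\}$ is finite and convex. Every maximizer is a subgradient of this map, so the maximizer is unique for almost every $x$. This proves the uniqueness claims in Theorems 1 and 2.

The proof of Lemma S.2, with $b=\beta^\dagger$, $\widetilde A=A$ and $\delta=0$, gives $\sqrt n\,T\Rightarrow W$ and $\Phi_1\to\Phi$. Here $\Psi_1=0$. Almost surely, $\Phi_1$ vanishes on a countable dense subset of $K$, and hence on $K$. Multiply the objective by $\sqrt n$ and apply Lemma S.3 with $R_N=\Phi_1$, $c_N=\sqrt n$ and $t_N=t^*$. This gives the limit.

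The limit can equal $\beta^\dagger$ only if both $W^\top(\beta^\dagger-e_0)$ and $W^\top(\beta^\dagger+e_0)$ are nonnegative. That orthant probability is (3.1). The vectors $\beta^\dagger\pm e_0$ are linearly independent, so $\varrho<1$.

Now let $g>0$, and write $f_\beta(x)=\beta_0+x^\top\beta_1$. Then $\beta\in K$ exactly when $f_\beta\le1$ on $\{f_{\beta^\dagger}\le1\}$ and $f_\beta\ge-1$ on $\{f_{\beta^\dagger}\ge-1\}$. An affine function bounded above on the first half-space has the form $c_0+c_1f_{\beta^\dagger}$ with $c_1\ge0$. The two conditions become $|c_0|+c_1\le1$, which describes the stated triangle. A unique maximizer of a linear function on it is a vertex, and the orthant condition is now also sufficient. ∎

**Proof of Theorem 2.** We first derive the limit. Since $\kappa_N$ is bounded, $m/n\to0$. Multiply the objective by $\sqrt m(m+n)/n$. By (S.3), it becomes $F_N+\sqrt m\,R_N$ up to a constant, where
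$$F_N(\beta)=\kappa L(\beta)-G_N^\top\beta+o_P(1),\qquad R_N=\Phi_1+\Psi_1.$$

Given the data and the pilot, the number of outer draws is binomial with mean $n\delta\,\mathbb P_N(Z^\top b>1)/\bar w$. Each is uniform on the outer observations. Their list therefore converges in distribution to $(\zeta_1,\dots,\zeta_J)$, jointly with $G_N$ and independently of its limit. If $\nu=0$, then $\Psi_1=0$ with probability tending to one. If $\nu>0$, then $\Psi_1$ converges to $(a/\nu)\sum_k(1-\zeta_k^\top\beta)_+$. In both cases, the limit of $R_N$ has zero set $K_\nu$.

Let $\varphi(z)=\max_{\beta\in K}(z^\top\beta-1)_+$. This function is continuous, grows at most linearly, and vanishes almost surely on $\{\xi=1\}$. By continuity of $g$, it also vanishes on the support of $\mu$. When $\|U_N\|\le M$,
$$\sup_K\Phi_1\le\mathbb P_1(\varphi\,\mathbb I_{B_{M/\sqrt m}}).$$
The right side has mean $o(m^{-1/2})$ by Lemma S.1(ii). Hence $\sqrt m\sup_K\Phi_1\to0$ in probability.

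Include this quantity in the Skorokhod representation, and let $\beta^*$ be the asserted limit. For $0<\eta<1$, the point $\beta_\eta=(1-\eta)\beta^*+\eta\beta^\dagger$ lies in $K$ and satisfies $\zeta_k^\top\beta_\eta>1$ for every $k$. Thus $\Psi_1(\beta_\eta)=0$ eventually, and $\sqrt m\,R_N(\beta_\eta)\to0$. Letting $\eta\to0$ slowly supplies the sequence required by Lemma S.3. The limit follows.

The sets $K_\nu$ and $K$ agree near $\beta^\dagger$, and $\nabla L(\beta^\dagger)=0$. So $\beta^*=\beta^\dagger$ exactly when $G^\top(\beta-\beta^\dagger)\le0$ on $K$. This event does not involve $\kappa$ or $\nu$, and the orthant argument shows that its probability is less than $1/2$. If $\kappa_N+n\delta$ does not tend to infinity, both terms converge along a subsequence, so consistency fails.

For sufficiency, a subsequence argument reduces the problem to two cases.

If $n\delta\to\infty$, then $L_1(\beta)$ has conditional mean $\mathbb P_N(1-Z^\top\beta)_+$ and conditional variance $O_P\{1/(n\delta)\}$. The objective tends to $L$, and convexity gives consistency.

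If $\kappa_N\to\infty$, multiply the objective by $(m+n)/m$. We have $L_1(\beta)-L_1(b)\ge-T^\top(\beta-b)$, while $(n/m)T=O_P(\kappa_N^{-1})$ and $(1+n/m)\lambda\to0$. The objective at $\beta$ therefore exceeds its value at $b$ by at least $L(\beta)-L(\beta^\dagger)-o_P(1)$, uniformly on compact sets. With probability tending to one, this is positive on any fixed sphere about $\beta^\dagger$, and $b$ lies inside the sphere. Convexity places all minimizers inside it. ∎

## Appendix C: Proof of Theorem 3

Take $\epsilon=\kappa_N^{-1/2}$. The conditional expected number of outer draws in $B_\epsilon$ is $O_P(n\delta\epsilon)=o_P(1)$. With probability tending to one, $\Psi_1$ therefore vanishes within distance $\epsilon$ of $\beta^\dagger$. We show below that the minimizers of the objective without $\Psi_1$ lie in that ball. Since $\Psi_1\ge0$, it may be omitted.

Substitute $\beta=b+t/\kappa_N$ and multiply by $\kappa_N\sqrt m(m+n)/n$. Up to a constant and a vanishing penalty, the objective is
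$$\kappa_N^2\{L_0(b+t/\kappa_N)-L_0(b)\}-\sqrt m\,T^\top t+\frac nmR_N(t),\qquad R_N(t)=\kappa_N^2\Phi_1(b+t/\kappa_N).$$
Since $\kappa_N=O(\sqrt m)$, integrating Lemma S.2(ii) shows that the first term tends to $\frac12t^\top Ht$. Since $\kappa_N=O(\sqrt n)$, Lemmas S.1(i) and S.2(iii) give
$$R_N(t)=\kappa_N\int_0^1t^\top\phi_1(b,b+\tau t/\kappa_N)\,d\tau\to Q(t).$$
If $\gamma>0$, the whole objective converges to the strictly convex function defining $t_\gamma$. Its minimizers converge to $t_\gamma$, jointly with $G_N$.

If $\gamma=0$ and $g>0$, then $Q(t)=0$ requires $z^\top t\le0$ on both margin hyperplanes. An affine function bounded above on a hyperplane is constant on it. Hence $t=c_0e_0+c_1\beta^\dagger$ with $|c_0|+c_1\le0$, or equivalently,
$$t=c_+(e_0-\beta^\dagger)+c_-(-e_0-\beta^\dagger),\qquad c_\pm\ge0.$$
Define $t_N$ by replacing $\beta^\dagger$ with $b$ in this expression. For large $N$, the point $b+t_N/\kappa_N$ lies in the triangle with vertices $b,e_0,-e_0$, on which $\Phi_1$ vanishes identically. Thus $R_N(t_N)=0$, and Lemma S.3 gives the limit $t_0$. In both cases, $\kappa_N(b-\beta^\dagger)=(m/n)U_N\Rightarrow-\gamma H^{-1}G$, which proves the convergence claim.

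For the bias, recall that $z^\top\beta^\dagger=1$ on the support of $\mu$. If $\gamma>0$, the first-order condition for $t_\gamma$ gives
$$\beta^{\dagger\top}Ht_\gamma=\beta^{\dagger\top}(G+\sqrt\gamma\,W)-\gamma^{-1}\int(z^\top t_\gamma)_+d\mu.$$
The integral is positive with positive probability. Otherwise the first-order condition would give $t_\gamma=H^{-1}(G+\sqrt\gamma\,W)$, which has full support, a contradiction. If $\gamma=0$, then $\beta^{\dagger\top}Ht_0=\int z^\top t_0\,d\mu$ is negative whenever $t_0\ne0$. This occurs if $G^\top(e_0-\beta^\dagger)>0$. Taking expectations completes the proof. ∎

## Appendix D: Proof of Theorem 4

Put $D=D(\beta^\dagger,b)$ and $\Delta_N=\sqrt n\{\phi_1(\beta^\dagger,b)-\phi(\beta^\dagger,b)\}$. Equation (3.2), its sample version and Lemma S.2(iii) give
$$\sqrt n\,S_1(\beta^\dagger)=-W_N-\Delta_N+o_P(1). \tag{S.4}$$
Passing to subsequences, assume that $\eta_N=\delta\sqrt m\to\eta$ and $\ell_N=n\delta/\sqrt m\to\ell$, with limits in $[0,\infty]$. Since $\ell_N=\eta_Nn/m$, we have $\ell=\infty$ whenever $\eta>0$.

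First, suppose $\eta>0$. Apply (S.1) conditionally with $F=\omega z\mathbb I_{B_{M/\sqrt n}}$. Since $\omega\le\bar w/\delta$, its second moment is $O_P\{1/(\delta\sqrt n)\}=o_P(1)$. Together with Lemma S.1, this gives
$$\sqrt n\{S_1(\beta^\dagger+t/\sqrt n)-S_1(\beta^\dagger)\}=Ht+o_P(1)$$
uniformly for $\|t\|\le M$. On this scale, the pilot contributes $O_P(\sqrt{m/n})$ to the gradient and the penalty contributes $o(1)$. Also, $\Delta_N$ has conditional mean $o_P(1)$ and conditional variance $O_P(1/\eta_N)$. Convexity yields
$$\sqrt n(\widetilde\beta-\beta^\dagger)=H^{-1}(W_N+\Delta_N)+o_P(1). \tag{S.5}$$
If $\eta=\infty$, then $\Delta_N=o_P(1)$. This proves sufficiency.

Next, suppose $\eta<\infty$ and $\ell=\infty$. The number $J_N$ of draws in $D$ is conditionally binomial. By (S.1) and Lemma S.1(i),
$$\mathbb E^*J_N=\frac{\ell_N}a\Big\{\int(z^\top U_N)_+d\mu+o_P(1)\Big\}. \tag{S.6}$$
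We have
$$\beta^{\dagger\top}\phi_1(\beta^\dagger,b)=\frac{\bar wJ_N}{n\delta}+\mathbb P_1\{(Z^\top\beta^\dagger-1)\mathbb I_D\}.$$
The last term has conditional variance $o_P\{1/(n\eta_N)\}$, by Lemma S.1(ii) with $\varphi=(z^\top\beta^\dagger-1)^2$. Therefore
$$\sqrt{\eta_N}\,\beta^{\dagger\top}\Delta_N=\bar w(J_N-\mathbb E^*J_N)/\sqrt{\ell_N}+o_P(1).$$

The summands of $J_N$ and $T$ have disjoint supports, so their normalized conditional covariance is a product of means and tends to zero. The conditional Lindeberg theorem gives
$$(W_N,\sqrt{\eta_N}\,\beta^{\dagger\top}\Delta_N)\Rightarrow(W,\varsigma\Xi),\qquad \varsigma^2=a\int(-z^\top H^{-1}G)_+d\mu,$$
where $\Xi$ is standard normal and independent of $(G,W)$. Note that ${\rm P}(\varsigma>0)>0$. If $0<\eta<\infty$, the limit of $\sqrt n\,\beta^{\dagger\top}H(\widetilde\beta-\beta^\dagger)$ given by (S.5) has larger variance than $\beta^{\dagger\top}W$. This rules out $\mathcal N(0,V)$. If $\eta=0$, then $\Delta_N$ is not tight.

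Now suppose $\ell<\infty$. By (S.6), with probability bounded away from zero, $U_N$ lies in a small fixed ball about $\beta^\dagger$ and $J_N=0$. On this event, Lemma S.1(i) gives $\beta^{\dagger\top}\Delta_N\le-c\sqrt{n/m}$. Again $\Delta_N$ is not tight.

Last, we show that tightness of $\sqrt n(\widetilde\beta-\beta^\dagger)$ would force tightness of $\Delta_N$. Within distance $M/\sqrt n$ of $\beta^\dagger$, every subgradient of $L_k$, $k=0,1$, differs from $S_k(\beta^\dagger)$ by at most $\mathbb P_k(\|Z\|\mathbb I_{B_{M/\sqrt n}})$. This quantity has mean $O(n^{-1/2})$. The optimality condition for $\widetilde\beta$ then gives $S_1(\beta^\dagger)=O_P(n^{-1/2})$, and (S.4) gives $\Delta_N=O_P(1)$. This excludes the remaining cases. ∎

## Appendix E: Proof of Theorem 5

In this appendix, $g$ and $\beta^\dagger$ stand for $g_N$ and $\beta_N^\dagger$.

**Lemma S.4** (Reflection). *Let $r\ge s$ be an integer. Uniformly for $\alpha$ near $\beta^\dagger$ and small $t$,*
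$$\phi(\alpha+t,\alpha)=\sum_{k=1}^r(-1)^{k+1}\binom{r+1}{k+1}\phi(\alpha,\alpha-kt)+O(\|t\|^{1+s}).$$

*Proof.* For $|\tau|\le r$, define
$$\sigma_v(\tau)=\frac{\tau z_\alpha^\top t}{\alpha_u+\tau t_u},\qquad \Gamma_v(\sigma)=\int_0^\sigma(z_\alpha-\sigma'e_1)\,g(z_\alpha-\sigma'e_1)\,d\sigma',$$
$$F(\tau)=\int_{\{z_\alpha^\top t<0\}}\Gamma_v\{\sigma_v(\tau)\}\,dv.$$
The domain of integration does not depend on $\tau$. By (S.2),
$$F(1)=-\phi(\alpha+t,\alpha),\qquad F(0)=0,\qquad F(-k)=\phi(\alpha,\alpha-kt).$$

The integrand of $\Gamma_v$ is the product of $z\|z\|^{-q}$ and $\|z\|^qg$. Its $C^s$ norm along the line is therefore $O(\langle v\rangle^{1-q})$. Taylor's theorem gives, for all real $\sigma$,
$$\Gamma_v(\sigma)=\sum_{j=1}^{\lceil s\rceil}c_j(v)\sigma^j+O(\langle v\rangle^{1-q}|\sigma|^{1+s}),\qquad c_j(v)=O(\langle v\rangle^{1-q}).$$
We have $|\sigma_v(\tau)|\le C\langle v\rangle\|t\|$. Expanding the denominator shows that $\sigma_v(\tau)^j$ is a polynomial in $\tau$ of degree at most $\lceil s\rceil$, up to an error $O(\langle v\rangle^j\|t\|^{\lceil s\rceil+1})$. The total error is $O(\langle v\rangle^{2+s-q}\|t\|^{1+s})$, which is integrable in $v$.

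Thus $F$ is within $O(\|t\|^{1+s})$ of a polynomial of degree at most $r$. The difference $\sum_{j=0}^{r+1}(-1)^j\binom{r+1}jF(1-j)$ annihilates that polynomial, which proves the lemma. ∎

**Proof of Theorem 5.** Fix $M$, and work on the event $\|U_N\|\le M$. For $\|\beta-\beta^\dagger\|\le M/\sqrt m$, all the reflected parameters lie within $(2r+1)M/\sqrt m$ of $\beta^\dagger$. By Lemma S.2(iii), each $\phi_1$ in $\widehat S_r$ may be replaced by $\phi$ at a uniform cost of $o_P(n^{-1/2})$.

If $r\ge s$, Lemma S.4 then approximates the missing wedge with error $O(m^{-(1+s)/2})$. If $r=0$, Lemma S.2(i) approximates it with error $O_P(m^{-3/4})$, without using smoothness. By (3.2),
$$\rho_N:=\sup_{\|\beta-\beta^\dagger\|\le M/\sqrt m}\|\widehat S_r(\beta)-S(\beta)+n^{-1/2}W_N\|=o_P(n^{-1/2})+O_P(m^{-(1+\bar s)/2}).$$

Write $x_k=\beta^{(k)}-\beta^\dagger$. By Lemma S.1(i) and the consistency of $\widetilde H$, there is $\theta_N=o_P(1)$ such that, whenever $\|x_k\|\le M/\sqrt m$,
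$$\|x_{k+1}-n^{-1/2}\widetilde H^{-1}W_N\|\le\theta_N\|x_k\|+\|\widetilde H^{-1}\|\rho_N. \tag{S.7}$$
Put $y_N=\|\widetilde H^{-1}\|(n^{-1/2}\|W_N\|+\rho_N)$. Recall that $m=O(n)$ and $\rho_N=o_P(m^{-1/2})$. By taking $M$ and then $N$ large, we can make the event
$$\|x_0\|\le M/\sqrt m,\qquad\theta_N\le1/2,\qquad y_N\le M/(2\sqrt m)$$
have probability arbitrarily close to one.

On this event, induction keeps all iterates in the ball and gives $\|x_k\|\le2^{-k}M/\sqrt m+2y_N$. At $k=\lceil\log_2n\rceil-1$, the first term is $O(1/n)$. One more application of (S.7) gives the representation, and Lemma S.2(iv) gives $W_N\Rightarrow W$. ∎

## Appendix F: Proof of Theorem 6

The constants below do not depend on $M$, and the inequalities hold for all large $N$. Put $h=M/\sqrt m$.

First, we construct the alternative. Since $\mu\ne0$, the density $g$ is bounded below near some point of the margin hyperplane of one class. Use the coordinates $z=z_{\beta^\dagger}-\sigma e_1$ for that class. Let $\chi_0(v)\ge0$ be a nonzero smooth function with small support near the chosen point. Let $\chi$ be smooth, odd and supported on $[-1,1]$, with $\int_0^1\chi>0$. Leave the other class unchanged, and set
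$$g_N=g+h^{\bar s}\chi(\sigma/h)\chi_0(v).$$
The perturbation has integral zero and tends to zero uniformly. Its $C^s$ norm is bounded because $\bar s\ge s$. Hence $g_N$ is an $s$-admissible sequence of densities, once finitely many terms are replaced by $g$. Let $\mathcal R$ be the support of the perturbation.

Under $g_N$, the intercept coordinate of the population gradient at $\beta^\dagger$ has absolute value $h^{1+\bar s}\int_0^1\chi\int\chi_0$. The gradient vanishes at $\beta_N^\dagger$. By Lemma S.1(i),
$$\|\beta_N^\dagger-\beta^\dagger\|\ge2ch^{1+\bar s}=2d_N \tag{S.8}$$
for some $c>0$.

Next, we show that the pilot can hide the perturbation. Let $E$ be the event that every point of $\mathcal R$ is outer. On $\mathcal R$, we have $z^\top\beta^\dagger\ge1-C_1h$ and $\|z\|\le C_1$ for a constant $C_1$. Put $C_2=2C_1+1$. If $\|U_N-C_2M\beta^\dagger\|<1$, then
$$z^\top b\ge(1+C_2h)(1-C_1h)-C_1h>1,\qquad z\in\mathcal R.$$
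Under $g$, the vector $U_N$ has a nondegenerate normal limit. Thus ${\rm P}_g(E)\ge e^{-C_3M^2}$.

We now couple the two experiments. Let $f$ and $f'$ be the joint densities of the pilot indices and the distinct pilot observations under $g$ and $g_N$. There are at most $m$ such observations, and $2\bar s+1\ge2$. Hence
$$\int\frac{f^2}{f'}\le\Big\{1+\int\frac{(g-g_N)^2}{g_N}\Big\}^m\le\exp(C_4mh^{2\bar s+1})\le e^{C_4M^2}.$$
By the Cauchy–Schwarz inequality,
$$\int_E\min(f,f')\ge\frac{{\rm P}_g(E)^2}{\int f^2/\min(f,f')}\ge\frac{e^{-2C_3M^2}}{1+e^{C_4M^2}}\ge e^{-CM^2}.$$

Under a maximal coupling, the two pilots therefore coincide and satisfy $E$ with probability at least $e^{-CM^2}$. Given the indices, the remaining observations are independent of the pilot. The two densities agree off $\mathcal R$ and give $\mathcal R$ the same mass. We can thus couple each remaining pair so that its members are either equal or both in $\mathcal R$.

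When the pilots coincide and $E$ holds, the two experiments have identical indexed inner observations. With common random numbers, an inner estimator takes the same value in both. By (S.8), this value is at least $d_N$ from one of the two targets. This proves (3.3).

Last, if $m/n^{1/(1+\bar s)}\to\infty$, Theorem 5 supplies an inner estimator with the optimal normal limit. Otherwise, $\sqrt n\,d_N\ge c'M^{1+\bar s}$ along a subsequence, with $c'>0$ independent of $M$. If an inner estimator had the optimal normal limit under both $g$ and $g_N$, then (3.3) would give
$$e^{-CM^2}\le2\,{\rm P}\{\|\mathcal N(0,V)\|\ge c'M^{1+\bar s}\}\le C'\exp(-c''M^{2+2\bar s}).$$
Since $2+2\bar s\ge3$, this is false for large $M$. ∎
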